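# A Short Proof That the Enhanced Flow Models Dominate for Odd-Diameter Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gouveia and Magnanti (2001) model the Diameter-Constrained Minimum Spanning Tree Problem with an odd diameter bound in two ways. Their original models select a central edge directly, and their enhanced models shrink each candidate central edge into a supernode. They state that shrinking never weakens the linear programming bound, either for multicommodity flows or for hop-indexed flows. They prove the hop-indexed half constraint by constraint and omit the proof of the other half. We prove both halves with one short argument: the flow that enters a supernode can be rerouted through the endpoints of the corresponding edge without changing the number of arcs it traverses. The proof applies to arbitrary edge costs and every odd bound $D\ge 3$, and it uses no outside results.

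**Keywords:** Spanning Trees, Diameter Constraints, Multicommodity Flow Models, Hop-Indexed Models, Linear Programming Relaxations

## 1. Introduction

Given a graph with edge costs and an integer $D$, the Diameter-Constrained Minimum Spanning Tree Problem (DMST) asks for a cheapest spanning tree none of whose paths has more than $D$ edges. The problem is NP-hard for $D\ge4$ (Garey and Johnson (1979)). When $D$ is odd, a tree is feasible exactly when it has a *central edge* such that every node lies within $(D-1)/2$ edges of one of its endpoints (see Handler (1973)). Achuthan, Caccetta, Caccetta and Geelen (1994) used this property in exact algorithms.

Gouveia and Magnanti (2001, 2003) combined the central edge with directed multicommodity flows and with the hop-indexed flows of Gouveia (1998). They obtained the *original models* DEMCF and HopDEMCF+ and the *enhanced models* Enh-DMCF and Enh-HopDMCF. Gouveia, Magnanti and Requejo (2004, 2006) and Gouveia, Simonetti and Uchoa (2011) later developed other formulations for odd $D$.

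Proposition 4.1 of the 2001 working paper, which we call GM, asserts that the linear programming bound of each enhanced model is at least that of its original counterpart. Appendix 1 of GM proves the hop-indexed half by substituting six formulas into ten groups of constraints. We know of no other proof. (We have not consulted the 2003 journal version, and all our section and table references are to GM.)

Our proof rests on two observations.

First, the passage from an enhanced solution to an original one only moves flow from a path to another path with the same number of arcs. Such a move preserves flow conservation, path lengths and hop positions together. The separate conservation computations in GM therefore disappear, and one argument covers both kinds of flow.

Second, after the move we know which supernode each piece of flow came from. Since no supernode receives more flow than the value of its central edge variable, the inequalities involving these variables can be read off directly.

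We owe several ingredients to GM. The models and the rule of attaching a node to the nearer endpoint of the central edge are theirs. In the hop-indexed case, our rerouting produces the same solution as their Table XVII. The in-degree count that ends our proof appears in their Sections 3.1 and 3.2.2. Moving flow between paths is a standard device (see Ford and Fulkerson (1962)). Our contribution is the simpler argument and its application to the half that GM leave unproved.

Section 2 states the four models in a common notation, Section 3 proves the result, and Section 4 concludes.

## 2. The Formulations

Let $G=(V,E)$ be a simple graph with $n$ nodes and real edge costs $c_e$. Let $D\ge3$ be odd and set $H=(D+1)/2$. We write $E(i)$ for the set of edges incident to node $i$, and $w(S)$ for $\sum_{s\in S}w_s$. For a model P, $v(\mathrm P_L)$ is the optimal value of its linear programming relaxation, or $+\infty$ if the relaxation is infeasible.

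### 2.1 The Two Networks

Let $A$ contain both orientations of every edge, each with the cost of that edge. The *augmented network* consists of $(V,A)$, a root $0$, and an arc $(0,i)$ for each $i\in V$.

The *expanded network* consists of $(V,A)$, a root $0$, a *supernode* $e$ and an arc $(0,e)$ for each $e\in E$, and the arc set

$$B=\{(e,j): e\in E,\ j\in V\setminus e,\ j \text{ is adjacent to an endpoint of } e\}.$$

The *base arc* of $(e,j)\in B$ is the cheapest arc of $A$ from an endpoint of $e$ to $j$, with ties broken by any fixed rule. The arc $(e,j)$ has the same cost as its base arc. For $(i,j)\in A$, let

$$L(i,j)=\{e\in E: (e,j)\in B \text{ and its base arc is } (i,j)\}.$$

Each node $k\in V$ defines a commodity. In the augmented network its only *destination* is $k$. In the expanded network its destinations are $k$ and the supernodes in $E(k)$. A commodity has no flow on the arcs that leave its destinations.

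### 2.2 The Two Kinds of Flow

The following definitions apply to one commodity in either network.

A *constrained flow* is a vector $y\ge0$ that sends one unit out of the root, is conserved at every node other than the root and the destinations, and satisfies $\sum_a y_a\le H$.

A *hop-indexed flow* may also use a loop at each destination. It assigns an amount $z^h_a\ge0$ to each arc or loop $a$ in each *position* $h=1,\dots,H$, so that:

- the flow in position 1 totals one unit and lies on arcs leaving the root;
- for $h<H$, the amount entering any node in position $h$ equals the amount leaving it in position $h+1$;
- all the flow in position $H$ enters a destination.

In this case we set $y_a=\sum_h z^h_a$ for each arc $a$ that is not a loop. In the expanded network, these rules confine the arcs $(0,e)$ to position 1, the arcs of $B$ to position 2, and the arcs of $A$ to positions $h\ge3$.

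For both kinds of flow, $y$ delivers a total of one unit to the destinations.

### 2.3 The Four Models

Table I gives the linear programming relaxations. The variable $w_e$ selects the central edge, the variable $x_a$ selects the arc $a$, and each commodity $k\in V$ has its own flow. All variables lie in $[0,1]$.

**Table I. The Linear Programming Relaxations for Odd D**

| Original models (augmented network) | Enhanced models (expanded network) |
|---|---|
| minimize $\sum_{e\in E}c_ew_e+\sum_{a\in A}c_ax_a$ | minimize $\sum_{e\in E}c_ew_e+\sum_{a\in A\cup B}c_ax_a$ |
| (1) $w(E)=1,\ \ x(A)=n-2$ | (5) $w(E)=1,\ \ x(A\cup B)=n-2$ |
| (2) $y^k_a\le x_a$ for $a\in A$, $k\in V$ | (6) $y^k_a\le x_a$ for $a\in A\cup B$, $k\in V$ |
| (3) $y^k_{0i}\le w\big(E(i)\setminus\{\{i,k\}\}\big)$ for $i,k\in V$ | (7) $y^k_{0e}\le w_e$ for $e\in E$, $k\in V$ |
| (4) $z^{2k}_{ij}\le w\big(L(i,j)\setminus\{\{i,k\}\}\big)$ for $(i,j)\in A$, $k\in V$ | |
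| **DEMCF:** constrained flows with (1)–(3) | **Enh-DMCF:** constrained flows with (5)–(7) |
| **HopDEMCF+:** hop-indexed flows with (1)–(4) | **Enh-HopDMCF:** hop-indexed flows with (5)–(7) |

When $i=k$, the right-hand side of (3) is $w(E(k))$.

The next two paragraphs match Table I with the notation of GM.

*Original models* (GM, Tables IV and XV). Our $w_e$ is their $E_e$, and we have substituted $w(E(i))$ for their $x_{0i}$. Their Table XV also substitutes $\sum_j z^{2k}_{ij}$ for $y^k_{0i}$ in (3). Their Section 3.2.4 defines $L(i,j)$ without breaking ties. That choice enlarges the sets and weakens (4), so our result covers it as well.

*Enhanced models* (GM, Tables VII and XVI). Our $w_e$ is their $x_{0e}$. We read its cost $c_{0e}$ as $c_e$, as their own proof requires, since the tree must pay for its central edge. Constraint (7) appears in their Table VII and is used in their Appendix 1, although Table XVI does not display it. Together with (5) it forces $y^k_{0e}=w_e$, which gives the amounts that Table VII prescribes at the destinations. The model Enh-DMCF, which GM describe in words, is Table VII with the bound $\sum_a y^k_a\le H$ added.

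## 3. Comparing the Models by Rerouting

An enhanced solution uses the supernode $e$ where an original solution would use an endpoint of $e$. Table II shows how to restore the endpoint for commodity $k$, whose superscript we omit. In a hop-indexed flow, each new arc takes the position of the arc it replaces, and move (a) also transfers the flow on the loop at $e$ to the loop at $k$.

**Table II. Rerouting Commodity k**

| Move | Performed for each | Amount | Old path | New path |
|---|---|---|---|---|
| (a) | $e\in E(k)$ | $y_{0e}$ | $0\to e$ | $0\to k$ |
| (b) | $(e,j)\in B$ with $e\notin E(k)$, with base arc $(i,j)$ | $y_{ej}$ | $0\to e\to j$ | $0\to i\to j$ |

These two moves yield the full statement of Proposition 4.1 of GM.

**Proposition 3.1.** *For every graph, all edge costs and every odd $D\ge3$,*

$$v(\text{Enh-DMCF}_L)\ge v(\text{DEMCF}_L)\qquad\text{and}\qquad v(\text{Enh-HopDMCF}_L)\ge v(\text{HopDEMCF+}_L).$$

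**Proof.** Take a feasible solution of either enhanced relaxation. We construct a feasible solution of the corresponding original relaxation with the same cost.

*Design variables.* Keep $w$, and transfer the value of each arc of $B$ to its base arc:

$$\bar x_{ij}=x_{ij}+\sum_{e\in L(i,j)}x_{ej}.$$

This changes neither the cost nor the sum of the arc variables, so (5) gives (1).

*Flows.* Fix $k$ and perform the moves of Table II. A supernode $e\in E(k)$ passes its flow only to its loop, if it has one. Any other supernode satisfies $y_{0e}=\sum_j y_{ej}$. The moves therefore remove exactly the flow on the arcs and loops incident to supernodes, and the resulting vector $\bar y$ (or $\bar z$) is a nonnegative vector on the augmented network. In move (b) we have $i\in e$ and $k\notin e$, so no flow is placed on an arc leaving $k$.

Each new path has as many arcs as the old one. It ends at the same node in (b), and it again ends at a destination in (a). The moves thus preserve the unit leaving the root, the sum $\sum_a y_a$, flow conservation (position by position in the hop-indexed case), and the requirement that position $H$ enter a destination. Hence the new flow is a constrained flow or a hop-indexed flow, as the old one was.

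*Linking constraints.* We trace where the new flow came from.

- The arc $(i,j)$ keeps its old flow and gains $y_{ej}$ for each $e\in L(i,j)\setminus E(k)$. By (6), the total is at most $\bar x_{ij}$. This is (2).
- All the flow on $(0,i)$ came from arcs $(0,e)$ with $e\in E(i)$. If $i\ne k$, it came by move (b), so $e\neq\{i,k\}$. By (7), each such $e$ supplied at most $w_e$. This is (3).
- In the hop-indexed case, the arc $(i,j)$ had no flow in position 2. It gains $y_{ej}\le y_{0e}\le w_e$ in that position for each $e\in L(i,j)\setminus E(k)$. This gives (4).

*Upper bounds.* Commodity $j$ delivers one unit to node $j$, so (2) and (3) imply

$$\sum_{i:(i,j)\in A}\bar x_{ij}\ \ge\ 1-w(E(j))\qquad\text{for all } j\in V.$$

By (1), both sides sum over $j$ to $n-2$. All these inequalities are therefore equalities, and $\bar x\le1$. Then $\bar y\le1$ by (2) and (3), and $\bar z\le1$ because each position carries one unit of flow. ♦

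## 4. Conclusions

We have proved both dominance relations of Gouveia and Magnanti for the odd-diameter spanning tree problem with a single rerouting argument. The two kinds of flow can be treated together because replacing a supernode by an endpoint of its edge changes the node that a path visits but not the number of arcs it uses. The inequalities (3) and (4) then express only that each piece of flow passed through some supernode $e$, and that at most $w_e$ units could do so.

## References

Achuthan, N. R., Caccetta, L., Caccetta, P., and Geelen, J. F. (1994), "Computational Methods for the Diameter Restricted Minimum Weight Spanning Tree Problem," Australasian Journal of Combinatorics, Vol. 10, pp. 51–71.

Ford, L. R., and Fulkerson, D. R. (1962), "Flows in Networks," Princeton University Press, Princeton.

Garey, M., and Johnson, D. (1979), "Computers and Intractability: A Guide to the Theory of NP-Completeness," Freeman, San Francisco.

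Gouveia, L. (1998), "Using Variable Redefinition for Computing Lower Bounds for Minimum Spanning and Steiner Trees with Hop Constraints," INFORMS Journal on Computing, Vol. 10, pp. 180–188.

Gouveia, L., and Magnanti, T. L. (2001), "Network Flow Models for Designing Diameter-Constrained Minimum Spanning and Steiner Trees," Working Paper OR 359-01, Operations Research Center, MIT.

Gouveia, L., and Magnanti, T. L. (2003), "Network Flow Models for Designing Diameter-Constrained Minimum-Spanning and Steiner Trees," Networks, Vol. 41, pp. 159–173.

Gouveia, L., Magnanti, T. L., and Requejo, C. (2004), "A 2-Path Approach for Odd-Diameter-Constrained Minimum Spanning and Steiner Trees," Networks, Vol. 44, pp. 254–265.

Gouveia, L., Magnanti, T. L., and Requejo, C. (2006), "An Intersecting Tree Model for Odd-Diameter-Constrained Minimum Spanning and Steiner Trees," Annals of Operations Research, Vol. 146, pp. 19–39.

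Gouveia, L., Simonetti, L., and Uchoa, E. (2011), "Modeling Hop-Constrained and Diameter-Constrained Minimum Spanning Tree Problems as Steiner Tree Problems over Layered Graphs," Mathematical Programming, Vol. 128, pp. 123–148.

Handler, G. Y. (1973), "Minimax Location of a Facility in an Undirected Tree Graph," Transportation Science, Vol. 7, pp. 287–293.
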